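\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\nc}{n_{\mathsf c}}
\newcommand{\nm}{n_{\mathsf m}}

\begin{document}

\title{Exact Density Evolution with Miscorrections for High-Rate Product and Staircase Codes with Extrinsic Hard Decision Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze iterative bounded distance decoding of product and staircase codes, miscorrections included. These codes are designed with a density evolution (DE) derived for a random code ensemble and, in the nonbinary case, for the $q$-ary symmetric channel. In reality the code is deterministic, and hard-detected QAM is far from symmetric. We remove both idealizations for narrow-sense Reed-Solomon (RS) and binary BCH component codes with a fixed decoding radius $t\ge2$ and a length $n$ proportional to the field size $q\to\infty$. First, we prove that $w$ errors at random positions, $t<w=o(q)$, are miscorrected with probability $(n/q)^t/t!+o(1)$, \emph{whatever their values are}. Second, we determine the limiting performance of the deterministic product and staircase codes after any fixed number of iterations of extrinsic message passing, for i.i.d.\ additive noise with a bounded mean number of errors per component code. It is given by a DE recursion that is the same for every distribution of the error values, and the same for RS and BCH component codes. In this limit, the symmetric channel model is therefore exact for QAM with a scrambler and any labeling.
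\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{roduct} codes and staircase codes \cite{Smith} are a standard choice for hard decision decoding in fiber-optic systems. Their decoders apply bounded distance decoding (BDD) repeatedly to algebraic component codes that correct a small number $t$ of errors. A component decoder that sees more than $t$ errors may find a wrong codeword and add new errors. These \emph{miscorrections} cause a significant loss for the values of $t$ used in practice \cite{Anchor}.

Rigorous analyses have so far given up either the miscorrections or the actual code. Without miscorrections, decoding is a peeling process on a random graph. This was used for product codes in \cite{SSV,JH}, and led to a density evolution (DE) for deterministic generalized product codes in \cite{Hager17}. Jian, Pfister, and Narayanan \cite{JPN} included miscorrections by introducing extrinsic message passing (EMP). Their DE concerns randomly interleaved ensembles with binary Bose-Chaudhuri-Hocquenghem (BCH) component codes, whose block length tends to infinity while the component code is fixed. In an actual product or staircase code there is no interleaver, and the positions of the added errors are algebraic functions of the positions of earlier errors.

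Nonbinary codes raise a second difficulty. Sheikh, Graell i Amat, and Liva \cite{SGL} compared binary and nonbinary staircase codes with the achievable information rates of hard-detected quadrature amplitude modulation (QAM). They extended the DE of \cite{JPN} to Reed-Solomon (RS) component codes on the $q$-ary symmetric channel (QSC), and argued that the resulting designs carry over to QAM because the decoder treats all error values alike. However, whether a word is miscorrected does depend on the error values. The classical results on RS miscorrection, including the $1/t!$ rule \cite{MS,Cheung}, assume that these values are uniformly distributed. With Gray-labeled QAM they are concentrated on a few field elements.

In this paper, we resolve both difficulties in the high-rate limit, where $t\ge2$ is fixed and the length $n$ of the narrow-sense component codes grows in proportion to the field size $q$. Theorem~\ref{th:mis} shows that the miscorrection probability is asymptotically $(n/q)^t/t!$ for \emph{every} choice of error values, in every characteristic. Theorem~\ref{th:de} gives the exact limiting performance of deterministic product and staircase codes under EMP, for every i.i.d.\ additive channel with a bounded mean number of errors per component code. To our knowledge, this is the first rigorous DE with miscorrections for these codes, even in the binary case. The second theorem rests on the uniformity in the first, because the values created by one miscorrection are inputs to the next decoder.

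The algebraic step is to show that the error locator polynomial always has the full symmetric Galois group. Passing from Galois groups to factorization statistics is classical \cite{BSD}, and point counting has been applied to BCH codes before, e.g., in \cite{Helleseth}. The probabilistic step uses local weak convergence \cite{AS}, on a graph that contains all possible miscorrections as well as the channel errors. Our results are asymptotic and concern a fixed number of iterations. They do not cover error floors or intrinsic message passing.

Notation: $\F$ is the field with $q$ elements, $\F^*=\F\setminus\{0\}$, $\K$ is the algebraic closure of $\F$, and $\alpha$ is a primitive element. $\Poi(\lambda)$ is a Poisson random variable with mean $\lambda$, and $\Psi_k(\lambda)=\Pr\{\Poi(\lambda)\ge k\}$. Throughout, $t\ge2$ unless stated otherwise.

\section{Preliminaries}

\subsection{Component Codes and Bounded Distance Decoding}

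The positions of a word $\bm y$ are indexed by a set of \emph{locators} $\mathcal L\subseteq\F^*$. The (shortened) narrow-sense RS code consists of the words whose syndromes
\[
S_j=\sum_{x\in\mathcal L}y_x x^j,\qquad j=1,\dots,2t,
\]
vanish. BDD looks for at most $t$ distinct $z_l\in\mathcal L$ and nonzero $f_l\in\F$ such that $S_j=\sum_l f_lz_l^j$ for all $j$. There is at most one solution. If it exists, the decoder subtracts $f_l$ at position $z_l$, and we call these its \emph{changes}. Otherwise it returns $\bm y$.

If $q$ is even and $\bm y$ is binary, then $S_{2j}=S_j^2$. Hence $\sum_l(f_l+f_l^2)z_l^{2j}=0$ for $j=1,\dots,t$, which forces all $f_l=1$. BDD of the narrow-sense binary BCH code is therefore a special case.

\subsection{Channel Model}

The channel adds i.i.d.\ errors to the code symbols. An error is nonzero with probability $\delta$, in which case its value follows an arbitrary distribution $\nu$ on $\F^*$. A uniform $\nu$ gives the QSC. For even $q$, the point mass at $1$ gives the binary symmetric channel.

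Hard detection of any $q$-ary constellation over a memoryless channel, with any labeling, has this form if a uniform scrambling sequence is added before the mapper and subtracted after the detector. By linearity, we assume that the all-zero codeword is sent.

\subsection{Product and Staircase Codes with Extrinsic Message Passing}

We use a deterministic construction in the spirit of \cite{Hager17}. Let $\Gamma$ be a finite bipartite graph without isolated vertices. Its vertices are called \emph{groups}, $a\sim b$ denotes adjacency, and $d_a$ is the degree of $a$. Each group contains $m$ component codes, with \emph{labels} $0,\dots,m-1$.

If $a\sim b$, every component of $a$ shares exactly one symbol with every component of $b$. In a component of $a$, the symbol shared with component $j$ of $b$ has locator $\alpha^{\theta_{ab}+j}$. For each $a$, the intervals $\theta_{ab}+\{0,\dots,m-1\}$, $b\sim a$, are disjoint modulo $q-1$.

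A single edge $\Gamma$ gives the product code. A path with $\theta_{a,a-1}=0$ and $\theta_{a,a+1}=m$ gives the terminated staircase code with $m\times m$ blocks. No randomness enters the code.

In EMP \cite{JPN}, component $s$ sends a message to each component $u$ with which it shares a symbol. At step $0$ this message is the received symbol. To update it, $s$ forms the word of its incoming messages from the previous step, replaces the entry from $u$ by the received symbol, applies BDD, and sends the resulting entry to $u$. A \emph{schedule} specifies which groups update at each step $\ell\ge1$. The other groups repeat their messages. This includes window decoding.

\section{Miscorrection Probability for Arbitrary Error Values}

\begin{theorem}\label{th:mis}
Let $\gamma>0$, $\gamma q\le n\le q-1$, and $\mathcal L=\{\alpha^0,\dots,\alpha^{n-1}\}$. Add to an arbitrary word $t+1$ errors with arbitrary nonzero values, at independent uniformly distributed positions. Then BDD finds a codeword with probability
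\begin{equation}\label{eq:mis}
\frac{1}{t!}\Big(\frac nq\Big)^t+O\big(q^{-1/2}(\log q)^{2t+1}\big).
\end{equation}
If $w>t$ errors with arbitrary prescribed nonzero values occupy uniformly random distinct positions, the miscorrection probability is \eqref{eq:mis} plus $O(w/q)$. The constants depend only on $t$ and $\gamma$.
\end{theorem}

\subsection{The Error Locator Polynomial}

Define
\[
Q(z)=\det\begin{pmatrix}S_1&S_2&\cdots&S_{t+1}\\ \vdots&\vdots&&\vdots\\ S_t&S_{t+1}&\cdots&S_{2t}\\ 1&z&\cdots&z^t\end{pmatrix},
\]
and let $\Delta$ be its coefficient of $z^t$. As in Peterson's algorithm, BDD makes exactly $t$ changes if and only if $\Delta\ne0$ and $Q$ has $t$ distinct roots in $\mathcal L$. These roots are then the changed positions. If BDD succeeds with fewer changes, then $\Delta=0$.

Fix $e_1,\dots,e_w\in\F^*$ and an offset $\bm\sigma\in\F^{2t}$, and put
\begin{equation}\label{eq:syn}
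S_j=\sigma_j+\sum_{i=1}^we_ix_i^j,
\end{equation}
where $x_1,\dots,x_w$ are indeterminates and $w\ge t$. For $\bm\sigma=\bm0$, expanding the determinant by multilinearity gives Heine's formula \cite{Szego},
\begin{equation}\label{eq:heine}
Q(z)=\sum_{|I|=t}\ \prod_{i\in I}e_ix_i(z-x_i)\prod_{\substack{i,i'\in I\\ i<i'}}(x_i-x_{i'})^2 .
\end{equation}
This polynomial is homogeneous of degree $t(t+1)$ in $(\bm x,z)$. For general $\bm\sigma$, it is the part of $Q$ of highest total degree. We read off two facts for $\bm\sigma=\bm0$ and $t\ge1$.
\begin{itemize}
\item[(F1)] If all but $t$ variables are set to zero, one term of \eqref{eq:heine} remains, and its roots are the remaining variables. Thus $Q$ is separable of degree $t$ in $z$, and $Q(0)\ne0$.
\item[(F2)] $Q$ has degree $2t$ in $x_i$, with leading coefficient $-e_iQ^{[i]}$. Here $Q^{[i]}$ is \eqref{eq:heine} for radius $t-1$ and the other variables. The degrees of $Q(0)$ and $\Delta$ in $x_i$ are $2t$ and $2t-1$.
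\end{itemize}

\begin{lemma}\label{lem:gal}
Let $w=t+1$, and let $z_1,\dots,z_t$ be the roots of $Q$. For all $\bm\sigma$ and all nonzero $e_i$:
\begin{itemize}
\item[(a)] $Q$ is separable, and its Galois group over $\K(\bm x)$ is the symmetric group $\mathfrak S_t$.
\item[(b)] A monomial $\prod_ix_i^{k_i}\prod_jz_j^{l_j}$ is a $(q-1)$th power in $\K(\bm x,\bm z)$ only if $q-1$ divides all its exponents.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We use a standard fact. Suppose that a polynomial over a discrete valuation ring has a separable reduction of the same degree. Then the valuation is unramified in the splitting field, and the residue field there is the splitting field of the reduction. Moreover, the Galois group of the reduction is a permutation subgroup of that of the polynomial. In the first three steps, $\bm\sigma=\bm0$.

\emph{Irreducibility.} Let $Q=AB$ in $\K[\bm x,z]$, with $\deg_zA=r$. By (F2), the $z$-degrees of the leading coefficients of $A$ and $B$ in $x_i$ add up to $t-1$. The one for $A$ is therefore $r-\epsilon_i$, with $\epsilon_i\in\{0,1\}$.

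Now set $x_j=0$, and let $i\ne j$. By (F1) and (F2), this preserves three degrees of $Q$: its degree in $z$, its degree in $x_i$, and the $z$-degree of its leading coefficient in $x_i$. None of these can increase for a factor, so they are preserved for $A$ too. By (F1),
\[
A|_{x_j=0}=g(\bm x)\prod_{l\in J}(z-x_l),\qquad |J|=r,\quad j\notin J .
\]
Taking the leading coefficient in $x_i$ shows that $\epsilon_i=1$ exactly when $i\in J$. Hence $\sum_{i\ne j}\epsilon_i=r$ for every $j$. All $\epsilon_i$ are then equal, so $r\in\{0,t\}$. By Gauss's lemma, $Q$ is irreducible over $\K(\bm x)$.

\emph{The Galois group.} We use induction on $t$, the case $t=1$ being trivial. At $x_1=\infty$, the polynomial $x_1^{-2t}z^tQ(1/z)$ reduces to $-e_1z^tQ^{[1]}(1/z)$. The reduction is separable of degree $t$. Its roots are $0$ and the reciprocals of the roots of $Q^{[1]}$. The Galois group of $Q$ thus contains a copy of $\mathfrak S_{t-1}$ that fixes one root. Being transitive, it is $\mathfrak S_t$.

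\emph{Monomials.} Suppose that the monomial is a $(q-1)$th power. By (F1), the valuation at $x_i=0$ is unramified, and all roots and all other variables are units there. Hence $q-1$ divides $k_i$.

The valuation at $x_1=\infty$ is unramified as well, and $t-1$ roots are units there. By (F2), the product $\pm Q(0)/\Delta$ of all roots has valuation $-1$, so the remaining root has valuation $-1$. By transitivity, we can extend the valuation so that this root is any given $z_j$. Hence $q-1$ divides $k_1+l_j$, and so divides $l_j$.

\emph{General $\bm\sigma$.} Use the valuation on $\K(\bm x)$ given by minus the total degree. The polynomial $x_1^{-t(t+1)}Q(x_1z)$ reduces to \eqref{eq:heine} at $(1,x_2/x_1,\dots,x_w/x_1)$. By homogeneity, the reduction has Galois group $\mathfrak S_t$, which proves (a).

All $x_i$ and $z_j$ have valuation $-1$. If the monomial is a $(q-1)$th power, its total degree $k$ is therefore divisible by $q-1$. Dividing by $x_1^k$ and reducing, we find that the same monomial is a $(q-1)$th power for $\bm\sigma=\bm0$. This proves (b).
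\end{IEEEproof}

\subsection{Equidistribution of the Changed Positions}

Let $Y$ be the set of $(\bm x,\bm z)\in(\F^*)^{w+t}$ for which the full-length decoder, given the syndromes \eqref{eq:syn}, makes exactly $t$ changes, at $z_1,\dots,z_t$. Each such $\bm x$ appears with all $t!$ orderings of $\bm z$.

\begin{lemma}\label{lem:char}
Let $w>t$. For every multiplicative character $\chi$ of $(\F^*)^{w+t}$,
\[
\sum_{(\bm x,\bm z)\in Y}\chi(\bm x,\bm z)=q^w\big(\bm1\{\chi\text{ is trivial}\}+O(q^{-1/2})\big),
\]
where the constant depends only on $t$ and $w$.
\end{lemma}

\begin{IEEEproof}
Fix all but $t+1$ of the $x_i$ and absorb them into $\bm\sigma$. If $\chi$ is nontrivial on some $x_i$, keep that variable free. This reduces the claim to $w=t+1$.

The set $Y$ then consists of the $\F$-points of the variety of ordered roots of $Q$, over the open set where $\prod_ix_i$, $\Delta$, $Q(0)$, and the discriminant are nonzero. This variety is a finite \'etale cover of that open set, so it is smooth of dimension $w$. It is geometrically irreducible by Lemma~\ref{lem:gal}(a). The number and degrees of its defining conditions are bounded in terms of $t$. The Lang-Weil theorem \cite{LW} gives $|Y|=q^w+O(q^{w-1/2})$.

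A nontrivial $\chi$ is a character of order $q-1$ applied to a monomial, and by Lemma~\ref{lem:gal}(b) this monomial is not a $(q-1)$th power in the geometric function field. The corresponding Kummer sheaf is geometrically nontrivial, so its top compactly supported cohomology vanishes. By the trace formula and Deligne's theorem \cite{Deligne}, the sum is at most $q^{w-1/2}$ times the sum of the compact Betti numbers. For such sheaves, the latter sum is bounded in terms of the numbers of variables and defining polynomials and their degrees, independently of $q$ and $\chi$ \cite{Katz}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:mis}]
Expand the indicator function of $\mathcal L$ in multiplicative characters. Since $\mathcal L$ is an interval of exponents, the absolute values of the coefficients sum to $O(\log q)$. By Lemma~\ref{lem:char} with $w=t+1$,
\[
|Y\cap\mathcal L^{2t+1}|=q^{t+1}\Big(\Big(\frac{n}{q-1}\Big)^{2t+1}\!+O\Big(\frac{(\log q)^{2t+1}}{\sqrt q}\Big)\Big).
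\]
Dividing by $t!\,n^{t+1}$ gives the probability of exactly $t$ changes. Success with fewer changes has probability $O(1/n)$, because $\Delta$ is a nonzero polynomial of bounded degree. This proves \eqref{eq:mis}.

For the second claim, condition on all but $t+1$ of the positions. The law of the remaining ones is within $O(w/n)$ in total variation of independent uniform positions.
\end{IEEEproof}

\begin{remark}
The narrow-sense assumption cannot simply be dropped. Let $q$ be even, and use the syndromes $S_0,\dots,S_{2t-1}$ instead. Let all error values be $1$, with $w>t$ fixed and $w\not\equiv t\pmod2$. The identities $S_{2j}=S_j^2$, $0\le j<t$, force all $f_l=1$. Then $S_0$ forces fewer than $t$ changes. As $S_{2t}=S_t^2$, this implies $\Delta=0$, so the miscorrection probability is $O(1/q)$. The symmetry of the Hamming metric alone therefore does not justify the QSC model.
\end{remark}

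\section{Density Evolution for the Deterministic Code}

\begin{theorem}\label{th:de}
Fix $t\ge2$, $\Gamma$, and a schedule. Let $q\to\infty$, $m/q\to\gamma>0$, and $m\delta\to c>0$. The distribution $\nu$ and the offsets $\theta_{ab}$ may depend on $q$ arbitrarily. Put $\lambda_a^{(0)}=c$ and
\[
\Lambda_a^{(\ell)}=\sum_{b\sim a}\lambda_b^{(\ell)},\qquad \beta_a=\frac{\gamma^td_a^{\,t-1}}{(t-1)!}.
\]
If group $a$ updates at step $\ell+1$, put
\begin{equation}\label{eq:de}
\lambda_a^{(\ell+1)}=c\,\Psi_t\big(\Lambda_a^{(\ell)}\big)+\beta_a\Psi_{t+1}\big(\Lambda_a^{(\ell)}\big),
\end{equation}
and otherwise put $\lambda_a^{(\ell+1)}=\lambda_a^{(\ell)}$. Then, for every fixed $\ell$ and every $a\sim b$, the number of erroneous EMP messages from group $a$ to group $b$ at step $\ell$, divided by $m$, converges to $\lambda_a^{(\ell)}$ in $L^1$.
\end{theorem}

The first term of \eqref{eq:de} counts uncorrected channel errors, and the second counts miscorrections. Neither depends on $\nu$.

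The decoder is not monotone, since an additional error can prevent a miscorrection. We therefore record all miscorrections that \emph{could} occur, show that they locally form a tree, and run the decoder on that tree. We fix an integer $D>t$, which will tend to infinity after $q$. Constants may depend on $D$ and $\ell$.

\subsection{Certificates and Patterns}

We regard the component codes as vertices and the code symbols as edges. A \emph{certificate} from $s$ into $u$ is a tree with last edge $s\to u$, together with a nonzero value. There are two kinds.
\begin{itemize}
\item A \emph{channel certificate} is an erroneous symbol shared by $s$ and $u$. Its value is the error value, and its depth is $0$.
\item A \emph{miscorrection certificate} is built from $w$ certificates into $s$, $t<w\le D$, called its \emph{inputs}. Their trees share only $s$ and avoid $u$. Form the word with their values at the positions of their last edges and zeros elsewhere. We require that the decoder of $s$ make exactly $t$ changes to this word, one of them at $u$. The value is the amount added at $u$. The depth is one more than the largest depth of an input.
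\end{itemize}
Let $\mathcal G$ be the multigraph with an undirected edge for each channel error and a directed edge for each miscorrection certificate. Every certificate is a subtree of $\mathcal G$.

A \emph{pattern} is a finite tree whose vertices are assigned to groups, consistently with $\Gamma$. It has $\nc$ undirected channel edges and $\nm$ directed miscorrection edges. An edge \emph{enters} $s$ if it is a channel edge at $s$ or is directed into $s$. Each miscorrection edge $s\to u$ comes with a set of $w$ edges entering $s$, $t<w\le D$, as its inputs.

A \emph{copy} of a pattern is an injective, group-preserving map of its vertices to component codes under which channel edges are errors and miscorrection edges meet the decoding requirement above. A \emph{defective copy} is one of the following.
\begin{itemize}
\item A copy in which some set of $w$ edges entering a vertex, $t<w\le D$, gives a word with $\Delta=0$.
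\item A map with the properties of a copy, except that one leaf has the same image as another vertex. The edge of this leaf must not duplicate another edge, i.e., have the same image, kind, direction, and inputs.
\end{itemize}

\begin{lemma}\label{lem:count}
Fix a pattern $\tau$, and prescribe the image of one of its vertices $\rho$. The following hold uniformly in this image.
\begin{itemize}
\item[(a)] The expected number of copies is $O(1)$, and that of defective copies is $O(1/q)$.
\item[(b)] If all miscorrection edges point toward $\rho$, the expected number of copies tends to
\[
W(\tau)=c^{\nc}\prod_{s\to u}\beta_{a(s)},
\]
where the product is over the miscorrection edges and $a(s)$ is the group of $s$.
\end{itemize}
\end{lemma}

The proof is given in the Appendix.

Defective copies account for short cycles in $\mathcal G$ as follows. Let $T$ be a copy and $A$ a certificate such that $T\cup A$ contains a cycle. Add the missing edges of $A$ to $T$ one at a time, inputs first, and stop at the first cycle. Since $A$ is a tree, this cycle is in the connected component of $T$. Give the last edge a new leaf as its endpoint (as its head, if it is directed). That component is then a defective copy extending $T$. For a given pattern of $T$ and a bounded depth of $A$, only finitely many patterns arise.

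\subsection{The Local Limit}

A \emph{branch} is an edge from a child to its parent, together with the tree below it. We define finite measures $\mathcal M_a^k$ on branches into group $a$, with total mass $\mu_a^k$. Put $\mathcal M_a^{-1}=0$. For $k\ge0$ and each $b\sim a$, the measure $\mathcal M_a^k$ has the following two parts, in which the child belongs to group $b$.
\begin{itemize}
\item It puts mass $c$ on channel edges.
\item For $t<w\le D$, it puts the measure $\beta_b(\mathcal M_b^{k-1})^{\otimes w}/w!$ on miscorrection edges with $w$ input branches.
\end{itemize}
In both cases the child also carries an independent Poisson process of further branches, with intensity $\mathcal M_b^{k-1}$.

The limit tree has a root in group $a$ that carries a Poisson process of branches with intensity $\mathcal M_a^\ell$. A vertex $v$ at distance $i$ from the root has \emph{level} $k=\ell-i$, and we write $\mu_v=\mu_{a(v)}^k$. The tree is almost surely finite, and it equals the rooted pattern $\tau$ with probability
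\[
\pi(\tau)=\frac{W(\tau)}{|\Aut\,\tau|}\exp\Big(-\sum_{v\in\tau}\mu_v\Big).
\]
Summing Lemma~\ref{lem:count}(b) over the finitely many possible shapes shows that the expected number of certificates of depth at most $k$ into any given component of group $a$ tends to $\mu_a^k$.

Call a certificate into a vertex $v$ of a copy of $\tau$ \emph{relevant} if its depth is at most the level of $v$. Call the copy \emph{complete} if it contains the last edge of every relevant certificate. A complete copy is determined by exploring from its root. Hence each component is the root of at most one, up to automorphisms.

\begin{lemma}\label{lem:local}
Two independent, uniformly chosen components of given groups are the roots of complete copies of $\tau_1$ and $\tau_2$ with probability tending to $\pi(\tau_1)\pi(\tau_2)$.
\end{lemma}

\begin{IEEEproof}
These events are disjoint and the claimed limits sum to one, so a lower bound suffices. Consider all placements $T=T_1\cup T_2$ of $\tau_1$ and $\tau_2$ on disjoint sets of components. The expected number of placements that are copies is $m^2(W(\tau_1)W(\tau_2)+o(1))$. This follows from Lemma~\ref{lem:count}(b), since by Lemma~\ref{lem:count}(a) intersecting placements contribute only $O(m)$ to the product of the two expectations.

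Call a relevant certificate \emph{fresh} if it meets $T$ in only one vertex. Fresh certificates use no symbol shared by two vertices of $T$, so they are independent of the event that $T$ is a copy. Draw a value from $\nu$ for every symbol in advance, and condition on these values. Each possible certificate is then an increasing event in the independent error indicators, with some probability $p\le\delta$. By Harris's inequality \cite{Harris}, there is no fresh certificate with conditional probability at least
\[
\prod(1-p)\ge\exp\Big(-\frac{\sum p}{1-\delta}\Big).
\]
By Jensen's inequality, the unconditional probability is at least $\exp(-\sum_{v\in T}\mu_v)-o(1)$.

Suppose that $T$ is a copy with no fresh certificate, but is not complete. Then some relevant certificate has its last edge outside $T$ and meets $T$ twice. Add its edges, inputs first, until a cycle appears or $T_1$ and $T_2$ become connected. In the first case, one $T_i$ extends to a defective copy that is disjoint from the other. In the second case, $T$ extends to a copy of a single pattern. By Lemma~\ref{lem:count}(a), the expected number of such $T$ is $O(m)$. Dividing by $m^2|\Aut\,\tau_1||\Aut\,\tau_2|$ completes the proof.
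\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:de}}

\emph{Active certificates.} At step $0$, declare exactly the channel certificates \emph{active}. If $s$ does not update at step $k+1$, the certificates from $s$ keep their status. If it does, we use the following rules.
\begin{itemize}
\item A channel certificate from $s$ into $u$ is active if at least $t$ certificates into $s$, from vertices other than $u$, were active at step $k$.
\item A miscorrection certificate from $s$ is active if its inputs are exactly the certificates into $s$ that were active at step $k$.
\end{itemize}
A certificate that is active at step $k$ has depth at most $k$. In a complete copy, the status of a branch into $v$ at any step up to the level of $v$ is therefore determined by the branch itself.

On the limit tree, let $\tilde\lambda_b^{(k)}$ be the mass of the branches from group $b$ that are active at step $k$, and put $\tilde\Lambda=\sum_{b\sim a}\tilde\lambda_b^{(k)}$. When $a$ updates, its active channel branches have mass $c\Psi_t(\tilde\Lambda)$. A miscorrection branch is active if all its inputs are active and none of the further branches is. These branches have mass
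\[
\beta_a\sum_{w=t+1}^D\frac{\tilde\Lambda^w}{w!}\,e^{-\tilde\Lambda}.
\]
Thus $\tilde\lambda$ obeys \eqref{eq:de} with a truncated Poisson tail. In particular, $\tilde\lambda_a^{(\ell)}\le c+\beta_a$, and $\tilde\lambda_a^{(\ell)}\to\lambda_a^{(\ell)}$ as $D\to\infty$.

Let $X(s)$ be the number of certificates into $s$ that are active at step $\ell$. By Lemma~\ref{lem:local}, $X(s)$ is asymptotically Poisson for a uniform $s$ in a given group. It is at most the number of certificates of depth at most $\ell$ into $s$. The latter converges in law and in mean, so $X(s)$ is uniformly integrable.

Lemma~\ref{lem:local} also shows, through first and second moments, that the fraction of roots of complete copies of $\tau$ tends to $\pi(\tau)$ in probability. Consequently, the number of active certificates from $a$ into $b$, divided by $m$, tends to $\tilde\lambda_a^{(\ell)}$ in $L^1$.

\emph{Comparison with the decoder.} Describe both the nonzero EMP messages and the active certificates at step $\ell$ by their directed edge and value. Let $R_\ell$ be the size of the symmetric difference of these two multisets, and put $\varepsilon_\ell(D)=\limsup_q\mathbb E[R_\ell]/m$. It remains to show that $\varepsilon_\ell(D)\to0$ as $D\to\infty$. We use induction on $\ell$, starting from $R_0=0$.

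Call $s$ \emph{degenerate} if the certificates of depth at most $\ell$ into $s$ have one of the following properties.
\begin{itemize}
\item Two of them share a vertex other than $s$.
\item BDD succeeds with fewer than $t$ changes on the word formed by some $w$ of them, $t<w\le D$.
\item BDD on such a word changes the symbol that $s$ shares with a vertex of one of these certificates.
\end{itemize}
Each case gives a defective copy of one of finitely many patterns. By Lemma~\ref{lem:count}(a), the expected number of degenerate components is $O(1)$.

Call $s$ \emph{clean} if it is not degenerate, $X(s)<D$, and its nonzero incoming messages at step $\ell$ coincide with the active certificates into $s$. Suppose that a clean $s$ updates, and let $\bm y$ be its incoming word. Consider its message to $u$.
\begin{itemize}
\item Suppose that the symbol shared with $u$ is a channel error. If $\bm y$ has fewer than $t$ other nonzero entries, the message is zero. Otherwise the decoded word is formed by between $t+1$ and $D$ certificates, including the channel certificate from $u$. Position $u$ is then unchanged, and the message is the channel error.
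\item Suppose that the symbol is correct but $y_u\ne0$. The decoded word is formed by the other active certificates, and position $u$ is unchanged. The message is zero.
\item In the remaining case, the decoded word is $\bm y$. The message is nonzero exactly when $\bm y$ has more than $t$ nonzero entries and BDD changes position $u$. As $s$ is not degenerate, these changes are precisely the active miscorrection certificates from $s$.
\end{itemize}
In all cases the new messages of $s$ agree with its active certificates.

Let $N(s)$ be the number of channel errors at $s$. Any updating $s$ has at most $t+N(s)$ active outgoing certificates. It sends at most $t+N(s)$ nonzero messages, plus at most one for each nonzero entry of $\bm y$. Including the components that do not update, we obtain
\begin{equation}\label{eq:R}
R_{\ell+1}\le2R_\ell+\sum_{s\text{ not clean}}\big(2t+2N(s)+X(s)\big).
\end{equation}
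The limiting probability that a uniform $s$ is not clean is at most $\varepsilon_\ell(D)+\Pr\{\Poi(\bar\Lambda)\ge D\}$, where $\bar\Lambda$ does not depend on $D$. By induction, it tends to zero as $D\to\infty$. Moreover, $N(s)$ and $X(s)$ converge in law and in mean to Poisson variables with means at most $\bar\Lambda$. Hence the expectation of the sum in \eqref{eq:R}, divided by $m$, vanishes as $q\to\infty$ and then $D\to\infty$. This proves $\varepsilon_{\ell+1}(D)\to0$, and the theorem. \hfill\IEEEQED

\section{Numerical Results}

\subsection{Product Codes}

For a full-length product code in which both groups update at every step, \eqref{eq:de} becomes
\[
\lambda\mapsto c\,\Psi_t(\lambda)+\frac{\Psi_{t+1}(\lambda)}{(t-1)!}.
\]
This is the high-rate recursion obtained in \cite{JPN} for the uncoupled binary ensemble. By Theorem~\ref{th:de}, it also describes the product code itself, with BCH or RS components and any $\nu$. Define
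\[
c^*=\inf_{\lambda>0}\frac{\lambda-\Psi_{t+1}(\lambda)/(t-1)!}{\Psi_t(\lambda)}.
\]
For $c<c^*$, the iterates tend to zero. Table~\ref{tab} lists numerically evaluated values. In each case the minimizer is below $c^*$, so by monotonicity the iterates stay above it when $c>c^*$. Thus $c^*$ is the decoding threshold.

\begin{table}[t]
\centering
\caption{EMP thresholds of full-length product codes, in errors per component code}\label{tab}
\begin{tabular}{lccc}
\hline
$t$&2&3&4\\ \hline
Threshold $c^*$, for every $\nu$&2.82&4.81&6.67\\
Minimizing $\lambda$&2.1&3.5&4.9\\
Threshold without miscorrections&3.35&5.15&6.80\\ \hline
\end{tabular}
\end{table}

\subsection{Staircase Codes}

For an interior group of a staircase code, $\Lambda_a=\lambda_{a-1}+\lambda_{a+1}$ and $\beta_a=(2\gamma)^t/(2(t-1)!)$, where $2\gamma$ is the limiting ratio of the component length to $q$. This differs from the ensemble recursion with coupling width two used in \cite{SGL}, where a position is also coupled to itself. Without miscorrections, the difference was noted in \cite{Hager16}.

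Theorem~\ref{th:de} also compares binary and nonbinary components directly. For the same even $q$, the same $t$, and the same length, they tolerate the same number of errors per component code. The RS component uses $2t\log_2q$ parity bits, and the BCH component at most $t\log_2q$. When a symbol error flips a single bit, this supports the preference for binary codes in \cite{SGL}.

\section{Conclusion}

We proved that, for a fixed radius and a large field, the miscorrection probability of a narrow-sense RS code does not depend on the error values. From this we derived the exact high-rate DE, with miscorrections, of deterministic product and staircase codes under EMP. In this limit, a design for the QSC performs identically on every i.i.d.\ additive channel with the same symbol error probability, including scrambled, hard-detected QAM.

Two questions remain open. Our error terms are not sharp enough to be useful at practical field sizes. An analysis of intrinsic message passing would require the joint law of successive, dependent decodings of one component code.

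\appendix[Proof of Lemma~\ref{lem:count}]

We first exclude algebraic coincidences at one component. Fix nonzero values $e_1,\dots,e_r$. For $I\subseteq\{1,\dots,r\}$ with $|I|>t$, let $Q_I$ and $\Delta_I$ denote \eqref{eq:heine} and its leading coefficient for the variables $x_i$, $i\in I$.

\begin{lemma}\label{lem:anti}
Let $\zeta\in\F^*$. Each of the following holds for only $O(q^{r-1})$ points $\bm x\in\F^r$, with a constant depending only on $r$ and $t$:
\begin{itemize}
\item[(i)] $\Delta_I=0$;
\item[(ii)] $Q_I(\zeta x_i)=0$, for a given $i\le r$;
\item[(iii)] $Q_I(z)$ and $Q_J(\zeta z)$ have a common root, provided that $I\ne J$ or $\zeta\ne1$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
It suffices to show that $\Delta_I$, $Q_I(\zeta x_i)$, and the resultant in (iii) are nonzero polynomials in $\bm x$, since their degrees are bounded. The first is nonzero by (F1). Setting all but $t+1$ variables of $I$ to zero and using Lemma~\ref{lem:gal} shows that $Q_I$ is irreducible over $\K(\bm x)$. Its degree is $t\ge2$, so it has no root in $\K(\bm x)$. This gives (ii).

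If the resultant vanishes identically, the two irreducible polynomials have the same roots. By (F2), the product of the roots of $Q_I$ depends on $x_i$ exactly when $i\in I$. Hence $I=J$, and then (F1) gives $\zeta=1$.
\end{IEEEproof}

The lemma to be proved is trivial for a pattern with one vertex, so assume that there is an edge. Attach arbitrary nonzero values to the channel edges. A \emph{solution} assigns a label modulo $q-1$ to every vertex, with the label of $\rho$ prescribed. The labels define locators $\alpha^{\theta_{ab}+j}$ as before. We impose two conditions.
\begin{itemize}
\item For each miscorrection edge, the full-length decoder makes exactly $t$ changes on the syndromes of its inputs, one of them at the locator of that edge. This change defines the nonzero value of the edge.
\item Edges with the same tail and the same inputs have different locators.
\end{itemize}
In a copy or a defective copy, distinct channel edges are distinct code symbols. The expected number of such maps is therefore $\delta^{\nc}$ times the number of corresponding solutions, averaged over independent values drawn from $\nu$.

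We use the following symmetry. Multiplying all input locators at one vertex by a constant multiplies the changed positions by that constant, and it leaves the values of the changes as they are. Thus only the \emph{ratios} of the locators at each vertex enter the two conditions. As the pattern is a tree, these ratios and the labels of $\rho$ and one of its neighbors determine all labels.

\emph{Proof of (a).} Let $r(s)\ge1$ be the number of edges entering $s$. Visit the vertices in an order compatible with the directed edges. When $s$ is reached, the values of its entering edges are known. Up to a common factor, there are at most $q^{r(s)-1}$ choices for their locators. There are then at most $t$ choices for each outgoing miscorrection edge. Since
\[
\sum_s\big(r(s)-1\big)=2\nc+\nm-(\nc+\nm+1)=\nc-1,
\]
and one neighbor of $\rho$ has a free label, there are $O(q^{\nc})$ solutions. This proves the bound for copies.

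A condition $\Delta_I=0$ at a vertex saves a factor $q$, by Lemma~\ref{lem:anti}(i). Suppose instead that two vertices have the same group and the same label. Since $\Gamma$ is bipartite, the path $v_0,\dots,v_{2k}$ between them has even length. For odd $i$, take the ratio of the locators of the two path edges at $v_i$. The labels cancel in the product of these ratios, which is therefore a constant determined by the offsets.

When the last of these $v_i$ is visited, its ratio is thus prescribed. This saves a factor $q$. The saving is immediate if both path edges enter $v_i$. It follows from Lemma~\ref{lem:anti}(ii) if exactly one does, and from Lemma~\ref{lem:anti}(iii) if neither does. There are thus $O(q^{\nc-1})$ solutions of either kind, which proves the bound for defective copies.

\emph{Proof of (b).} Root the pattern at $\rho$. For a child $v$ of $\rho$, let $\xi_v$ be its locator at $\rho$. For a child $v$ of $s\ne\rho$, let $\xi_v$ be its locator at $s$, divided by the locator at $s$ of the parent of $s$. For a miscorrection edge from $s$, list the other $t-1$ changed positions in some order and normalize them in the same way, obtaining a vector $\bm\zeta_s$. Each solution corresponds to $((t-1)!)^{\nm}$ points $(\bm\xi,\bm\zeta)$.

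The condition at $s$ says that the $\xi_v$ of its inputs, followed by $(1,\bm\zeta_s)$, form a point of $Y$ with $\bm\sigma=\bm0$. This set is invariant under scaling, so Lemma~\ref{lem:char} gives
\begin{align}
&\sum_{Y,\ z_1=1}\chi(\bm x,z_2,\dots,z_t)
=\frac1{q-1}\sum_Y\chi\Big(\frac{\bm x}{z_1},\frac{z_2}{z_1},\dots,\frac{z_t}{z_1}\Big)\notag\\
&\qquad=q^{w-1}\big(\bm1\{\chi\text{ is trivial}\}+O(q^{-1/2})\big).\label{eq:pin}
\end{align}
The input values at $s$ depend only on coordinates that belong to vertices strictly below $s$, where we regard $\bm\zeta_s$ and the $\xi_v$ of the children of $s$ as belonging to $s$. Moreover, \eqref{eq:pin} is uniform in these values. We may therefore sum over the coordinates one vertex at a time, from the root downward. For every character $\chi$ of all the coordinates, the sum of $\chi$ over the points $(\bm\xi,\bm\zeta)$ is
\begin{equation}\label{eq:all}
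q^{\nc}\big(\bm1\{\chi\text{ is trivial}\}+O(q^{-1/2})\big).
\end{equation}

It remains to impose the shortening. Each of the $\nc+\nm$ labels other than that of $\rho$ must lie in $\{0,\dots,m-1\}$. Each listed change at $s$ must lie in one of $d_{a(s)}$ disjoint intervals of $m$ exponents.

For a vertex $v$ with label $j$, the element $\alpha^j$ is a constant times the product of $\xi_v$ and the $\xi$'s of every second ancestor of $v$ other than $\rho$. A listed change is a constant times an entry of $\bm\zeta_s$ times such a product. This change of coordinates is monomial and unitriangular, so it maps nontrivial characters to nontrivial characters. Expand the interval indicators in characters and use \eqref{eq:all}. The number of solutions that respect the shortening is then
\[
q^{\nc}\Big(\gamma^{\nc+\nm}\prod_{s\to u}\frac{(\gamma d_{a(s)})^{t-1}}{(t-1)!}+o(1)\Big).
\]
By the proof of (a), only $O(q^{\nc-1})$ of them are not injective. Multiplying by $\delta^{\nc}$ and using $\delta q\gamma\to c$ gives $W(\tau)$. \hfill\IEEEQED

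\end{document}
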